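\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Linear Growth of Integrable Symmetries of Diffieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a polynomial system with two controls whose diffiety is nowhere flat and has no trivial factor, yet has integrable symmetries of arbitrarily high order. Those of order at most $\varpi$ are described by a polynomial Pell equation and form an algebraic set of dimension $\lfloor\varpi/2\rfloor+11$. This is an intermediate example of the kind requested by Kaminski and Ollivier~\cite{KO}. We determine its whole pseudogroup of analytic local automorphisms. We also show that, for any analytic control system whose integrable symmetries do not form a Lie algebra, their dimension at generic points grows at least linearly with the order. The example shows that this rate is optimal.
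\end{abstract}

\section*{Introduction}

A vector field that commutes with the Cartan field of a diffiety need not have a flow. Kaminski and Ollivier~\cite{KO} call it \emph{integrable} when its iterates have bounded order, and propose to use such fields for the local classification of control systems. Vector fields with a flow on infinite jet spaces had been studied before by Chetverikov~\cite{Chetverikov} and by Tryhuk, Chrastinov\'a and Dlouh\'y~\cite{TCD}.

Two opposite behaviours appear in~\cite{KO}. If the system has a single control, or fails the ruled manifold criterion of Sluis~\cite{Sluis} and Rouchon~\cite{Rouchon}, all integrable symmetries have order $0$. If it is flat~\cite{FLMR}, or more generally has a trivial factor, they depend on arbitrary functions. The conclusion of~\cite{KO} asks for examples between these extremes, and whether a nonflat diffiety can have an infinite dimensional space of integrable symmetries. For the second question one should exclude products with a trivial diffiety, which are obvious examples.

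The difficulty is to prove upper bounds. A system with integrable symmetries of positive order is ruled, so neither the Sluis--Rouchon criterion nor its extension to dynamic equivalence by Pomet~\cite{Pomet} bounds the order of its automorphisms. Even showing that a given ruled system is not flat can be hard, see~\cite{AP}.
\bigskip

Our example has the eight state variables $y_i,\dot y_i,\ddot y_i,w_i$, $i=1,2$, and two controls:
\begin{equation}\label{eq:ex}\tag{$\ast$}
\left\{\begin{array}{rcl}
y_1^{(3)}&=&u_1,\qquad y_2^{(3)}\;=\;u_2,\\[2pt]
\dot w_1&=&\dot y_1^2+\dot y_2^2+2\dot y_1\ddot y_2,\\[2pt]
\dot w_2&=&\ddot y_1^2+\ddot y_2^2+2\ddot y_1u_2.
\end{array}\right.
\end{equation}
Up to a vector space of dimension $10$, its integrable symmetries correspond to the solutions in $\R[z]$ of
$$
a^2-z(z+1)(b_1^2+b_2^2)=\text{constant},
$$
and their order is $2\deg a$. So every even order occurs, but no arbitrary function does. We know of no earlier example with this behaviour. Symmetries may depend on time, and we also give the count for those that do not. As in~\cite{KO}, everything is analytic and morphisms preserve the Cartan field itself, so time scalings are not considered.

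The main tool is an invariant of the diffiety, its set of \emph{ends}. These are doubly infinite flags of involutive distributions that are shifted by the Cartan field. They are modelled on the finite flags of Jakubczyk and Respondek~\cite{JR}, and may be seen as rulings that can be continued indefinitely. We encode them by pseudo-differential operators, as is usual in the symmetry approach to evolution equations~\cite[chap.~5]{Olver}. Systems defined by integrating a quadratic Lagrangian in one unknown are classical; their symmetries are studied by Anderson and Kruglikov~\cite{AK}.
\bigskip

Section~\ref{sec:frame} fixes the notations and defines ends. Section~\ref{sec:lower} deals with arbitrary analytic systems. It is shown in~\cite[\S6.3]{KO} that two integrable symmetries with a nonintegrable bracket generate an infinite dimensional pseudogroup. Th.~\ref{th:lower} gives a rate. If the Lie algebra they generate has a nonintegrable element, then at generic points there are $r$-parameter families of integrable symmetries of order $O(r)$.

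In section~\ref{sec:quad}, we attach a diffiety to a $2\times2$ Hermitian matrix of differential operators and compute its ends, under an anisotropy condition. Section~\ref{sec:class} deduces all local isomorphisms between such diffieties, when the matrices are moreover isotropic at infinity (th.~\ref{th:rigid}). No bound on the order of the isomorphisms is assumed.

Section~\ref{sec:example} treats system~\eqref{eq:ex}. Th.~\ref{th:pell} gives the exact dimension in each order. Th.~\ref{th:group} describes the automorphisms by means of the free product of a circle and a group with two elements.

\section{Theoretical framework}\label{sec:frame}

\subsection{Diffieties and integrable symmetries}

Consider an analytic system
\begin{equation}\label{eq:sys}
\dot x=f(x,u,t),\qquad x\in\R^n,\quad u\in\R^m,\quad \operatorname{rank}\partial f/\partial u=m.
\end{equation}
Its diffiety $\X$ has coordinates $x_0:=t$, $x_i$, $u_j^{(k)}$ and Cartan field
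$\tau=\partial_t+\sum f_i\partial_{x_i}+\sum u_j^{(k+1)}\partial_{u_j^{(k)}}$. Functions are analytic and depend on finitely many coordinates. We also write $F'$ or $\dot F$ for $\tau F$. A morphism is a map whose pull-back commutes with the Cartan fields.

We denote by $\mathbb T^k$ the trivial diffiety of jets of $k$ free functions. We say that $\X$ has a \emph{trivial factor} at a point if it is isomorphic near this point to an open subset of some $\mathfrak Y\times\mathbb T^k$, $k\ge1$. These are the flat extensions of~\cite{KO}, and flat diffieties correspond to $\mathfrak Y=\R_t$.

We give order $0$ to the $x_i$ and order $k+1$ to $u_j^{(k)}$. By the rank condition, a function of order at most $k$ is locally a function of the $\tau^jx_i$, $j\le k$.

\begin{definition}[{\cite[\S2.2]{KO}}]
A \emph{symmetry} is a vector field $\delta$, defined on a connected open set, such that $[\delta,\tau]=0$. Its \emph{order} is $\max_i\ord\delta x_i$. It is \emph{integrable} if its \emph{iterated order} $e=\sup_{i,k}\ord\delta^kx_i$ is finite.
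\end{definition}

In this case $\ord\delta^kF\le\ord F+e$ for all $F$ and $k$, so integrability does not depend on the coordinates. The next lemma is essentially in~\cite[\S2.2]{KO}. We give a short proof of the form that we use.

\begin{lemma}\label{lem:flow}
Let $\delta$ be integrable, of iterated order $e$. Near any point of a dense open subset of its domain, the formula $g_s^*F=\sum_k s^k\delta^kF/k!$ defines local automorphisms $g_s$ for small $s$. The function $g_s^*F$ is jointly analytic in $s$ and the coordinates, and has order at most $\ord F+e$.
\end{lemma}
\begin{proof}
The families $Z_k=\{\delta^jx_i\mid j\le k,\ 0\le i\le n\}$ have bounded rank. So $Z_k$ and $Z_{k+1}$ have the same generic rank for some $k$. Near a point where $Z_k$ attains this rank, let $\zeta$ be a maximal independent subfamily of $Z_k$. Then $\delta\zeta=\varphi(\zeta)$ and $x_i=\psi_i(\zeta)$, with $\varphi,\psi_i$ analytic. Hence $g_s^*x_i$ is the composition of $\psi_i$ with a finite dimensional analytic flow.

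As $u$ is an analytic function of the $x_i$ and $\tau x_i$, the series $g_s^*u$ converges too, and $g_s^*u^{(k)}=\tau^kg_s^*u$ is defined on the same domain. The relations $g_s^*\tau=\tau g_s^*$ and $g_s^*g_{-s}^*=\mathrm{Id}$, as well as the bound on the order, are read on the series.
\end{proof}

\subsection{Pseudo-differential operators}

Fix a point of $\X$. Let $K$ be the fraction field of the ring of germs of functions at this point, and $K_0$ the subfield of elements that depend on $t$ only. We denote by $\Psi=K((D^{-1}))$ the skew field of series $P=\sum_{j\le d}p_jD^j$, with
$$
D\circ p=pD+p',\qquad D^{-1}\circ p=\sum_{k\ge0}(-1)^kp^{(k)}D^{-k-1}.
$$
The greatest exponent that occurs in $P$ is $\deg P$, and $\deg0=-\infty$. The adjoint is $P^*=\sum(-D)^j\circ p_j$; for matrices it includes transposition. The series with real coefficients form a commutative subfield $\Bbbk=\R((D^{-1}))$.

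\subsection{Ends of a diffiety}

Let $\Omega$ be the $K$-vector space spanned by the differentials of the coordinates, modulo $\dd t$. Its dual consists of the \emph{vertical fields}, \textit{i.e.}\ the vector fields $X$ with coefficients in $K$ such that $Xt=0$.

\begin{definition}
A \emph{$\Psi$-derivation} is a map $\xi:K\to\Psi$ of the form $\xi(F)=\sum_{j\in\Z}(X_jF)D^j$, where the $X_j$ are vertical fields, such that $\xi(\tau F)=D\circ\xi(F)$. The last condition is equivalent to
\begin{equation}\label{eq:shift}
[X_j,\tau]=X_{j-1},\qquad j\in\Z.
\end{equation}
\end{definition}

The $\Psi$-derivations form a right vector space over $\Psi$. Each of them defines a $K$-linear map $\Omega\to\Psi$, $\dd F\mapsto\xi(F)$, which we still denote by $\xi$.

Let $\Delta_i(\xi)$ be the set of all sums $\sum_{j\ge i}c_jX_j$ with $c_j\in K$. Infinite sums make sense, since for each $F$ we have $X_jF=0$ for large $j$. By linear algebra, $\Delta_i(\xi)$ is the annihilator of $\{\omega\in\Omega\mid\deg\xi(\omega)<i\}$. It follows that $\Delta_i(\xi P)=\Delta_{i-\deg P}(\xi)$ for $P\in\Psi\setminus\{0\}$, which justifies the following definition.

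\begin{definition}
An \emph{end} of $\X$ at the given point is a line $\xi\Psi$ of $\Psi$-derivations such that every $\Delta_i(\xi)$, $i\in\Z$, is closed under the Lie bracket.
\end{definition}

No state space is used here. A local isomorphism that preserves $\dd t$ maps ends to ends, whatever its order.

\begin{example}
Let $\zeta$ be a free function of a trivial factor. The fields $X_j=\partial_{\zeta^{(j)}}$ for $j\ge0$ and $X_j=0$ for $j<0$ define an end.
\end{example}

\section{A lower bound for the growth of integrable symmetries}\label{sec:lower}

A family of symmetries $\Phi(s)$, defined near a point $\eta$, is \emph{analytic} if the $\Phi(s)x_i$ are jointly analytic in $s$ and finitely many coordinates. It is an \emph{$r$-parameter family} if moreover $s$ ranges over a nonempty open subset of $\R^r$ and the $\partial_{s_k}\Phi(s)$ are linearly independent over $\R$.

The first step of the next proof follows the pattern of the orbit theorem~\cite{Sussmann}. The second adapts a Poincar\'e--Birkhoff--Witt argument that is standard for integrable representations~\cite[chap.~3]{Kac}.

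\begin{theorem}\label{th:lower}
Let $\delta_1,\delta_2$ be integrable symmetries of a system~\eqref{eq:sys}, with the same domain and iterated order at most $e$. Assume that the Lie algebra $\mathfrak g$ that they generate contains a nonintegrable element. Then, for every point $\eta$ of a dense open subset of the domain and every $r\ge1$, there is near $\eta$ an $r$-parameter family of integrable symmetries of order at most $(4r+1)e$.
\end{theorem}
\begin{proof}
Take $\eta$ such that lem.~\ref{lem:flow} applies to both fields. If $g_s$ is the flow of $\delta_j$, the conjugation $\varepsilon\mapsto g_s^*\varepsilon g_{-s}^*$ has Taylor series $e^{s\ad\delta_j}$. It preserves integrability and raises the order by at most $2e$. So
$$
\Phi_r(s)=e^{s_{2r}\ad\delta_2}e^{s_{2r-1}\ad\delta_1}\cdots e^{s_2\ad\delta_2}e^{s_1\ad\delta_1}\delta_1
$$
is, for $s$ in a box centred at $0\in\R^{2r}$, an analytic family of integrable symmetries of order at most $(4r+1)e$. Let $d_r$ be the maximal rank over $\R$ of the $\partial_{s_k}\Phi_r(s)$; it is attained on a dense open set. It is enough to prove that $d_{r+1}>d_r$ for all $r\ge0$. We assume that $d_{r+1}\le d_r$ for some $r$ and show that all elements of $\mathfrak g$ are integrable.

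a) \emph{The order is bounded on $\mathfrak g$.} The partial derivatives of $\Phi_{r+1}$ at $(s,0,0)$ are the $\partial_{s_k}\Phi_r(s)$ and the two brackets $[\delta_j,\Phi_r(s)]$. So, for $s$ in some nonempty open set,
$$
[\delta_j,\Phi_r(s)]=\sum_ka_{jk}(s)\,\partial_{s_k}\Phi_r(s),\qquad j=1,2,
$$
where the $a_{jk}$ may be chosen analytic by Cramer's rule. By induction, each $\ad\delta_{j_1}\cdots\ad\delta_{j_l}\Phi_r(s)$ is there a linear combination of derivatives of $\Phi_r$ with respect to $s$, and has order at most $(4r+1)e$. By analytic continuation, this bound holds at $s=0$. The resulting brackets, together with $\delta_2$, span $\mathfrak g$.

b) \emph{The order of the iterates is bounded.} Let $\mathfrak h$ be the set of germs at $\eta$ that are values of analytic families, defined on a box centred at $0$, whose Taylor coefficients lie in $\mathfrak g$. Using independent parameters, one sees that $\mathfrak h$ is a Lie algebra. It contains $\mathfrak g$ and all the $\Phi_l(s)$. Let
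$$
\Lambda_k=\operatorname{span}_K\{\dd(\theta_1\cdots\theta_lx_i)\mid l\le k,\ \theta_j\in\mathfrak h,\ 0\le i\le n\},
$$
and let $\pi(\theta)$ be the tuple of the $\dd(\theta x_i)$ modulo $\Lambda_0$.

For an analytic family, the images under $\pi$ of its values and of its Taylor coefficients span the same $K$-space, because the same $K$-linear forms vanish on them. This has two consequences. First, $\pi(\mathfrak h)$ and $\pi(\mathfrak g)$ span the same space, which is finite dimensional by a). Second, this space is spanned by $\pi(\delta_2)$ and the $\pi(\Phi_l(s))$, since $\ad\delta_{j_1}\cdots\ad\delta_{j_l}\delta_1$ is a Taylor coefficient of $\Phi_l$. So there are \emph{integrable} $\varepsilon_1,\dots,\varepsilon_q\in\mathfrak h$ such that every $\theta\in\mathfrak h$ satisfies
$$
\dd(\theta x_i)\equiv\sum_jc_j\,\dd(\varepsilon_jx_i)\pmod{\Lambda_0},\qquad c_j\in K.
$$
Lie derivatives along $\mathfrak h$ send $\Lambda_l$ into $\Lambda_{l+1}$. Hence
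$$
\dd(\theta_1\cdots\theta_{k-1}\theta x_i)\equiv\sum_jc_j\,\dd(\theta_1\cdots\theta_{k-1}\varepsilon_jx_i)\pmod{\Lambda_{k-1}}.
$$
Moreover $\dd(\theta_1\cdots\theta_kx_i)$ is symmetric in the $\theta_j$ modulo $\Lambda_{k-1}$. By induction on $k$, the space $\Lambda_k$ is thus spanned by forms $\dd(\varepsilon_1^{k_1}\cdots\varepsilon_q^{k_q}x_i)$. The functions $\varepsilon_1^{k_1}\cdots\varepsilon_q^{k_q}x_i$ have order at most the sum of the iterated orders of the $\varepsilon_j$. This sum therefore bounds $\ord\theta^kx_i$ for all $\theta\in\mathfrak g$ and all $k$, a contradiction.
\end{proof}

\section{Diffieties defined by two quadratic Lagrangians}\label{sec:quad}

\subsection{Definition and linearization}

\begin{definition}\label{def:XH}
Let $H$ be a $2\times2$ matrix over $\R[D]$ with $H^*=H$. Put $H_1=H$ and $H_2=-D^2H$. We denote by $\X_H$ the diffiety with coordinates $t$, $w_1$, $w_2$, $y^{(k)}$, where $y=(y_1,y_2)^T$, defined by
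$$
\dot w_\alpha=L_\alpha(y):=y^TH_\alpha y,\qquad\alpha=1,2.
$$
We say that $H$ is \emph{admissible} if it satisfies the two following conditions.

\textup{(A)} For every nonzero $p\in\R[D]^2$, we have $\deg p^*Hp\ge2$.

\textup{(B)} There is a nonzero $v\in\Bbbk^2$ with $v^*Hv=0$.
\end{definition}

In this section we assume (A), which implies $\det H\ne0$.

\begin{remark}\label{rem:change}
Adding to $L_\alpha$ the total derivative of a polynomial in the $y^{(k)}$ amounts to adding this polynomial to $w_\alpha$, so it gives an isomorphic diffiety. In particular, for $G\in\mathrm{GL}_2(\R[D])$, the substitution $y=G\tilde y$ identifies $\X_H$ with $\X_{G^*HG}$. Condition (A) is preserved.
\end{remark}

For $F\in K$, we define a row $\ell_F$ with two entries in $\Psi$ by
$$
\ell_F=\sum_k\frac{\partial F}{\partial y^{(k)}}D^k+\sum_\alpha\frac{\partial F}{\partial w_\alpha}\,D^{-1}\circ\sum_k\frac{\partial L_\alpha}{\partial y^{(k)}}D^k.
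$$

\begin{lemma}\label{lem:lin}
i) We have $\ell_{\tau F}=D\circ\ell_F$. The $\Psi$-derivations of $\X_H$ are the maps $F\mapsto\ell_Fv$, where $v=\xi(y)\in\Psi^2$ is arbitrary.

ii) If all coefficients of $\ell_F$ lie in $K_0$, then $\ell_F$ is a differential operator and $F=\ell_F(y)+f$ with $f\in K_0$.

iii) If $\tau F=0$, then $F\in\R$.
\end{lemma}
\begin{proof}
i) The identity holds for the coordinates, hence for all $F$ by the chain rule. So $F\mapsto\ell_Fv$ is a $\Psi$-derivation. Conversely, $\xi(y)$ determines $\xi(y^{(k)})=D^k\circ\xi(y)$ and $\xi(w_\alpha)=D^{-1}\circ\xi(L_\alpha)$.

ii) Let $E=2Hy$ and $b_\alpha=\partial F/\partial w_\alpha$. The Euler--Lagrange expressions of $L_1$ and $L_2$ are $E$ and $-E''$. So, for $k\ge0$, the coefficient of $D^{-k-1}$ in $\ell_F$ is $(-1)^k(b_1E^{(k)}-b_2E^{(k+2)})^T$. Let $h=\deg H$, and take $k$ so large that the $b_\alpha$ involve no $y^{(j)}$ with $j\ge k$. Differentiating with respect to $y^{(h+k+2)}$ gives $b_2=0$. Differentiating then with respect to $y^{(h+k)}$ gives $b_1=0$. The claim follows.

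iii) By i), $\ell_F=0$. By ii), $F$ depends on $t$ only, so it is constant.
\end{proof}

Assertion iii) says that the system is strongly accessible, see~\cite[\S1.4]{KO}. From now on, we identify a $\Psi$-derivation with the vector $v$.

\subsection{Computation of the ends}

We first show that the Hessians of the two Lagrangians nearly vanish along an end.

\begin{lemma}\label{lem:iso}
If $v=(1,P)^T$ spans an end and $\deg P\le0$, then $\deg v^*H_\alpha v\le0$ for $\alpha=1,2$.
\end{lemma}
\begin{proof}
Let $B_{j,k}=[X_j,X_k]$. As $\xi(y_1^{(l)})=D^l$, the function $X_jy_1^{(l)}$ is $1$ if $j=l$ and $0$ otherwise. For $j,k\ge0$ we have $B_{j,k}=\sum_{l\ge0}c_lX_l$ by involutivity, and $c_l=B_{j,k}\,y_1^{(l)}=0$. By~\eqref{eq:shift} and the Jacobi identity,
$$
[B_{j,k},\tau]=B_{j-1,k}+B_{j,k-1}.
$$
A descending induction on $j\le0$ then gives $B_{j,k}=0$ for $k\ge-j$. Thus
\begin{equation}\label{eq:comm}
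X_jX_k=X_kX_j\qquad\text{whenever } j+k\ge0.
\end{equation}

Let $F\in K$. We have $X_jX_kF=0$ if $k>\deg\xi(F)$. By~\eqref{eq:comm}, only finitely many $X_jX_kF$ with $j+k\ge0$ are therefore nonzero. For $c\in K$ we may put
$$
\rho(c,F)=\sum_{j+k\ge1}(-D)^j\circ(c\,X_jX_kF)\,D^k.
$$
We write $\equiv$ for equality modulo operators of degree at most $0$. With $F_{j,k}=X_jX_kF$, eq.~\eqref{eq:shift} gives $X_jX_k\tau F=F_{j,k}'+F_{j-1,k}+F_{j,k-1}$. Hence
\begin{equation}\label{eq:parts}
\rho(c,\tau F)\equiv\sum_{j+k\ge0}(-D)^j\circ\bigl(cF_{j,k}'-D\circ cF_{j,k}+cF_{j,k}D\bigr)D^k\equiv-\rho(c',F).
\end{equation}
By Leibniz's rule,
\begin{equation}\label{eq:leib}
\rho(1,FG)\equiv\xi(F)^*\xi(G)+\xi(G)^*\xi(F)+\rho(F,G)+\rho(G,F).
\end{equation}

If $j+k\ge1$, one of $j$ and $k$ exceeds $\deg\xi(y_i)$, so $X_jX_ky_i=0$ by~\eqref{eq:comm}. Thus $\rho(c,y_i)=0$, and $\rho(c,y_i^{(l)})\equiv0$ for all $c$ and $l$ by~\eqref{eq:parts}. We apply~\eqref{eq:leib} to $F=y_i$ and $G=(H_\alpha y)_i$, and sum over $i$. This gives $\rho(1,L_\alpha)\equiv2v^*H_\alpha v$. But $L_\alpha=\tau w_\alpha$, so $\rho(1,L_\alpha)\equiv0$ by~\eqref{eq:parts}.
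\end{proof}

\begin{theorem}\label{th:ends}
Assume \textup{(A)}. At any point, the ends of $\X_H$ are exactly the lines $v\Psi$ with $v\in\Bbbk^2\setminus\{0\}$ and $v^*Hv=0$.
\end{theorem}
\begin{proof}
a) \emph{An end is spanned by a vector of $\Bbbk^2$.} Otherwise it is spanned by $(1,P)^T$ with $P\notin\Bbbk$. Let $\nu(P)\ge0$ be the difference between $\deg P$ and the greatest exponent whose coefficient is not in $\R$. By rem.~\ref{rem:change}, at the cost of changing $H$, we may replace $P$ by $P^{-1}$, or by $P-aD^d$ with $a\in\R$ and $d\ge0$.

Inversion preserves $\nu$. This is clear if $\nu=0$. If $\nu>0$, write $P=P_0+sD^{d-\nu}+\cdots$, where $s\notin\R$ and $P_0\in\Bbbk$ has leading term $aD^d$. Then $P^{-1}=P_0^{-1}-a^{-2}sD^{-d-\nu}+\cdots$. So, as long as $\nu>0$, we can arrange that $\deg P\ge0$ and subtract the leading term, which decreases $\nu$. We may thus assume that $\deg P\le0$ and that the leading coefficient $s$ of $P$ is not in $\R$.

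By lem.~\ref{lem:lin}~iii), $s'\ne0$, so $\deg[D^2,P]=\deg P+1$. Write $v=(1,P)^T$ and $v^*H=(e_1,e_2)$. By lem.~\ref{lem:iso}, both $e_1+e_2P$ and $e_1D^2+e_2D^2P$ have degree at most $0$. Therefore
$$
e_2[D^2,P]=(e_1D^2+e_2D^2P)-(e_1+e_2P)D^2
$$
has degree at most $2$. It follows that $\deg e_2P\le1$, and then that $\deg e_1\le1$. Now $e_1=H_{11}+P^*H_{21}$, and $\deg H_{11}\ge2$ by (A). The leading terms of $H_{11}$ and $P^*H_{21}$ must cancel. This forces $s\in\R$, a contradiction.

b) \emph{If $v\in\Bbbk^2$ spans an end, then $h:=v^*Hv=0$.} We apply Euclid's algorithm to the two entries of $v$, using rem.~\ref{rem:change}. This does not change $h$. No entry ever vanishes, since lem.~\ref{lem:iso} with $P=0$ would contradict (A). So the degrees of both entries tend to $-\infty$. At each step, let $d$ be the greater of the two degrees. We put the corresponding entry first, divide $v$ by it and apply lem.~\ref{lem:iso}. We get $\deg h\le2d$, hence $h=0$.

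c) \emph{Conversely, let $v\in\Bbbk^2$ satisfy $v^*Hv=0$.} It is enough to show that the $X_j$ commute. The $X_jy_i^{(l)}$ are real numbers, so the brackets vanish on the $y_i^{(l)}$. Expanding $\xi(w_\alpha)=D^{-1}\circ\xi(L_\alpha)$, we find, with commuting indeterminates $\lambda$ and $\mu$,
$$
\sum_k(X_kw_\alpha)\mu^k=\sum_{l\ge0}\mu^{-l-1}(-\tau)^l\bigl((H_\alpha y)^Tv(\mu)+y^TH_\alpha(\mu)v(\mu)\bigr),
$$
and therefore
$$
\sum_{j,k}(X_jX_kw_\alpha)\lambda^j\mu^k=\beta(\lambda,\mu)\sum_{l\ge0}(-\lambda)^l\mu^{-l-1},\qquad
\beta=v(\lambda)^T\bigl(H_\alpha(\lambda)^T+H_\alpha(\mu)\bigr)v(\mu).
$$
The series $\beta$ is symmetric in $\lambda$ and $\mu$, and $\beta(-\mu,\mu)=2(v^*H_\alpha v)(\mu)=0$. Its homogeneous components are Laurent polynomials, so each of them is divisible by $\lambda+\mu$. The double series above is then $\beta/(\lambda+\mu)$, which is symmetric. Hence $[X_j,X_k]w_\alpha=0$.
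\end{proof}

\section{Local classification}\label{sec:class}

\subsection{Local isomorphisms}

We use the classical fact that a polynomial in the $y^{(k)}$, with coefficients analytic in $t$, is the total derivative of another one iff its Euler--Lagrange expression vanishes. The Euler--Lagrange expression of any total derivative is zero~\cite[chap.~4]{Olver}.

\begin{theorem}\label{th:rigid}
Let $H$ and $\tilde H$ be admissible. Every isomorphism $\phi$ from a connected open subset of $\X_H$ onto an open subset of $\X_{\tilde H}$ is given by
\begin{equation}\label{eq:iso}
\tilde t=t+t_0,\qquad\tilde y=Ay+f(t),\qquad\tilde w_\alpha=cw_\alpha+R_\alpha(t,y,\dot y,\dots),
\end{equation}
where $t_0\in\R$, $c\in\R\setminus\{0\}$, $A\in\mathrm{GL}_2(\R[D])$ and
$$
A^*\tilde HA=cH,\qquad\tilde Hf=0,\qquad\tau R_\alpha=\tilde L_\alpha(Ay+f)-cL_\alpha(y).
$$
Conversely, for such $t_0,c,A,f$, the functions $R_\alpha$ exist and are unique up to additive constants, and~\eqref{eq:iso} is a global isomorphism. In particular, $\X_H$ and $\X_{\tilde H}$ are locally isomorphic iff $H$ and $\tilde H$ are congruent over $\R[D]$ up to a real factor.
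\end{theorem}
\begin{proof}
By analytic continuation, it is enough to work near one point. We identify functions through $\phi$. By lem.~\ref{lem:lin}~iii), $\tilde t-t$ is constant. So $\phi$ identifies the $\Psi$-derivations of the two diffieties, as well as their ends. Let $M$ be the matrix with rows $\ell_{\tilde y_1}$ and $\ell_{\tilde y_2}$. We have $\xi(\tilde y)=M\xi(y)$ for all $\xi$. By lem.~\ref{lem:lin}~i), $M$ is invertible over $\Psi$, and $M^{-1}$ is the matrix attached to $\phi^{-1}$.

a) \emph{The coefficients of $M$ lie in $K_0$.} The form $H$ is nondegenerate and isotropic over $\Bbbk$, so $\Bbbk^2$ has a basis $v_1,v_2$ of isotropic vectors. We scale $v_2$ so that $v_1^*Hv_2=D$. Then $v_1+v_2$ and $v_1+v_2D^2$ are isotropic too. By th.~\ref{th:ends}, these four vectors span ends, and their images under $M$ span lines generated by vectors of $\Bbbk^2$.

Write $Mv_i=\tilde v_iQ_i$, where $\tilde v_1,\tilde v_2$ is a basis of $\Bbbk^2$ and $Q_i\in\Psi\setminus\{0\}$. The third and fourth vectors give $Q_2Q_1^{-1}\in\Bbbk$ and $Q_2D^2Q_1^{-1}\in\Bbbk$. Hence $Q_1D^2Q_1^{-1}\in\Bbbk$, that is
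$$
(D^2+\gamma_1D+\gamma_0+\cdots)\,Q_1=Q_1D^2,\qquad\gamma_j\in\R.
$$
Let $Q_1=\sum q_kD^k$. The coefficient of $D^{k+1}$ in this identity expresses $2q_k'+\gamma_1q_k$ as a real linear combination of the $q_j$ with $j>k$ and their derivatives. If these $q_j$ lie in $K_0$, we get $(2D+\gamma_1)\circ\ell_{q_k}=0$. Then $\ell_{q_k}=0$, and $q_k\in K_0$ by lem.~\ref{lem:lin}~ii). By descending induction, all coefficients of $Q_1$ lie in $K_0$. The same then holds for $Q_2$ and $M$.

By lem.~\ref{lem:lin}~ii), $A:=M$ is a differential operator $\sum_{k=0}^dA_k(t)D^k$, and $\tilde y=Ay+f(t)$. Applying this to $\phi^{-1}$ shows that $A^{-1}$ is also a differential operator.

b) \emph{The $A_k$ are constant.} The field $\partial_{w_\beta}$ commutes with $\tau$ and annihilates $\tau\tilde w_\alpha=\tilde L_\alpha(Ay+f)$. So $c_{\alpha\beta}=\partial\tilde w_\alpha/\partial w_\beta$ is real, and $R_\alpha=\tilde w_\alpha-\sum_\beta c_{\alpha\beta}w_\beta$ does not depend on $w$. The Euler--Lagrange expression of $\tau R_\alpha$ vanishes, which means that
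\begin{equation}\label{eq:EL}
A^*\tilde H_\alpha A=\sum_\beta c_{\alpha\beta}H_\beta,\qquad A^*\tilde H_\alpha f=0.
\end{equation}
Thus $A^*\tilde HA=p(D^2)H$ and $A^*\tilde HD^2A=q(D^2)H$, where $p\ne0$ and $q$ are real polynomials of degree at most $1$. It follows that $A^{-1}D^2A$ is the scalar $q(D^2)/p(D^2)$. It is a differential operator, so $q/p$ is a polynomial. Comparing leading terms, we get $D^2A=A(D^2+b)$ with $b\in\R$. In particular $p$ is a constant $c$.

The last identity reads
$$
A_d'=0,\qquad A_k''+2A_{k-1}'=bA_k\quad(0\le k\le d),\qquad\text{with }A_{-1}=0.
$$
By descending induction, the $A_k$ are polynomials in $t$. If $b\ne0$, the equation $Z''=bZ$ has no nonzero polynomial solution, so $A_0,A_1,\dots$ vanish in turn, which is absurd. Hence $b=0$, and a descending induction gives $A_k'=0$ for all $k$.

Now $A^*\tilde H_\alpha A=cH_\alpha$ for both values of $\alpha$, so $(c_{\alpha\beta})$ is $c$ times the identity. As $A^*\in\mathrm{GL}_2(\R[D])$, eq.~\eqref{eq:EL} also gives $\tilde Hf=0$.

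For the converse, $\tilde L_\alpha(Ay+f)-cL_\alpha(y)$ has zero Euler--Lagrange expression, so $R_\alpha$ exists. It is unique up to a constant by lem.~\ref{lem:lin}~iii). The function $f$ solves a determined linear system with constant coefficients, so it is defined for all $t$. The triangular map~\eqref{eq:iso} is then globally invertible.
\end{proof}

\subsection{Integrable symmetries}

\begin{corollary}\label{cor:sym}
Let $H$ be admissible.

i) On any connected open subset of $\X_H$, the integrable symmetries are exactly the fields defined by
$$
\delta t=t_0,\qquad\delta y=Ay+f(t),\qquad\delta w_\alpha=cw_\alpha+R_\alpha(t,y,\dot y,\dots),
$$
where $t_0,c\in\R$, $Hf=0$, $\tau R_\alpha=\delta L_\alpha-cL_\alpha$, and $A$ is a matrix over $\R[D]$ such that
\begin{equation}\label{eq:lie}
A^*H+HA=cH,\qquad\tr A\in\R,\qquad\det A\in\R.
\end{equation}
For such $t_0,c,A,f$, the $R_\alpha$ exist and are unique up to additive constants.

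ii) The diffiety $\X_H$ has no trivial factor at any point. In particular, it is nowhere flat.
\end{corollary}
\begin{proof}
i) Let $\delta$ be integrable. We apply th.~\ref{th:rigid} to its flow near a generic point and differentiate at $s=0$. This shows that $\delta$ has the stated shape, with $A$ a matrix over $\R[D]$. For a field of this shape, prolonged to the $y^{(k)}$, commutation with $\tau$ means $\tau R_\alpha=\delta L_\alpha-cL_\alpha$. This equation has a solution iff $A^*H+HA=cH$ and $Hf=0$.

For such a symmetry, $\delta^ky-A^ky$ is a function of $t$. The function $\delta^kw_\alpha-c^kw_\alpha$ does not depend on $w$, and its total derivative is $\delta^kL_\alpha-c^kL_\alpha$. So $\delta$ is integrable iff the degrees of the $A^k$ are bounded. If $\tr A$ and $\det A$ are real, they are bounded by the Cayley--Hamilton theorem. Conversely, if they are bounded, $A$ is annihilated by a nonzero real polynomial, so its eigenvalues are constants.

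ii) Let $\zeta$ be a free function of a trivial factor. The fields $\sum_k\tau^k(\zeta^j)\partial_{\zeta^{(k)}}$, $j\in\N$, are linearly independent integrable symmetries. Their orders on $\X_H$ are bounded independently of $j$. But by i), the integrable symmetries of bounded order span a finite dimensional space.
\end{proof}

\section{An example with linear growth}\label{sec:example}

Let
$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad H_0=1+DJ=\begin{pmatrix}1&D\\-D&1\end{pmatrix},\qquad H=-D^2H_0.
$$
Modulo total derivatives, $y^TH_0y$ equals $y_1^2+y_2^2+2y_1\dot y_2$. By rem.~\ref{rem:change}, the diffiety of system~\eqref{eq:ex} is $\X_H$. From now on, $L_1$ and $L_2$ denote the right-hand sides of the last two equations of~\eqref{eq:ex}, and orders refer to its eight state variables.

The matrix $H$ is admissible. Indeed, $H_0(i\omega)$ is positive definite for real $\omega$ with $|\omega|<1$. So $p^*H_0p\ne0$ for every nonzero $p\in\R[D]^2$, which gives (A). For $v=(P,1)^T\in\Bbbk^2$ we have $v^*H_0v=(P+D)^*(P+D)+1+D^2$. This vanishes for $P=-D+D\sqrt{1+D^{-2}}$, which gives (B).

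\subsection{A polynomial Pell equation}

\begin{theorem}\label{th:pell}
System~\eqref{eq:ex} is strongly accessible, is nowhere flat and has no trivial factor at any point. On any nonempty connected open set, the following holds.

i) Its integrable symmetries are those of cor.~\ref{cor:sym} with $A=c/2+B$, where
\begin{equation}\label{eq:B}
B=aJ+D(1-DJ)\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix}
\end{equation}
and $a,b_1,b_2$ are real polynomials in $z=D^2$ such that
\begin{equation}\label{eq:pell}
a^2-z(z+1)(b_1^2+b_2^2)\in\R.
\end{equation}
The order of the symmetry is $2\deg_za$, or $0$ if $a=0$.

ii) For every $\varpi\in\N$, the integrable symmetries of order at most $\varpi$ form a real algebraic set of dimension $\lfloor\varpi/2\rfloor+11$. Those that annihilate $t$ and do not depend on $t$ form a real algebraic set of dimension $\lfloor\varpi/2\rfloor+6$.
\end{theorem}
\begin{proof}
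The first sentence follows from lem.~\ref{lem:lin}~iii) and cor.~\ref{cor:sym}~ii).

i) With $B=A-c/2$, the first equation of~\eqref{eq:lie} says that $H_0B$ is skew-adjoint. Then $B^*=-H_0BH_0^{-1}$, so $\tr B$ is odd in $D$. It is therefore real iff it is zero.

A traceless matrix can be written $B=aJ+N$, with $N$ symmetric and traceless. The matrix $H_0aJ=a(J-D)$ commutes with $J$, and $H_0N$ anticommutes with $J$. Adjunction preserves both properties, so the two terms must be skew-adjoint separately. For the first term, this means that $a$ is even. For the second, it means that
$$
H_0N=D\begin{pmatrix}\beta_1&\beta_2\\\beta_2&-\beta_1\end{pmatrix}
$$
with $\beta_1,\beta_2$ even. We have $H_0^{-1}=(1-DJ)/(1+D^2)$. So $N$ is polynomial iff $1+D^2$ divides $\beta_1-D\beta_2$ and $\beta_2+D\beta_1$. By parity, this holds iff it divides $\beta_1$ and $\beta_2$. We obtain~\eqref{eq:B}, that is
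$$
B=\begin{pmatrix}D(b_1-Db_2)&a+D(b_2+Db_1)\\-a+D(b_2+Db_1)&-D(b_1-Db_2)\end{pmatrix},
$$
and $\det B$ is the left-hand side of~\eqref{eq:pell}.

If $b_1=b_2=0$, then $a$ is constant. Otherwise $\deg_za=1+\max_i\deg_zb_i$. In both cases $k:=\max(0,\deg A)$ equals $\max(0,2\deg_za)$. The greatest order among $\delta y$, $\delta\dot y$ and $\delta\ddot y$ is $k$. The function $\tau R_\alpha$ involves no derivative beyond $y^{(k+3)}$, so $R_\alpha$ involves none beyond $y^{(k+2)}$ and has order at most $k$. Hence $\ord\delta=k$.

ii) Let $d=\lfloor\varpi/2\rfloor$, and let $\Sigma_d$ be the set of solutions of~\eqref{eq:pell} with $\deg a\le d$. The solutions of $Hf=0$ form a space of dimension $\deg\det H=6$. Counting also $t_0$, $c$ and the two constants in the $R_\alpha$, the first set is $\R^{10}\times\Sigma_d$. For the second set, $t_0=0$ and $f$ is any constant vector, so we get $\R^5\times\Sigma_d$. It remains to prove that $\dim\Sigma_d=d+1$. This is clear for $d=0$.

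Let $d\ge1$. Eq.~\eqref{eq:pell} implies $a(0)^2=a(-1)^2$, so $a$ lies in the union of two hyperplanes, each of dimension $d$. For such an $a$, the equation becomes
$$
(b_1+ib_2)(b_1-ib_2)=Q_a:=\frac{a^2-a(0)^2}{z(z+1)}.
$$
It determines $b_1+ib_2$ up to finitely many choices and a constant of modulus $1$. So the fibre above $a$ has dimension at most $1$, with equality if $Q_a$ is positive on $\R$. For $a=(2z+1)^d$, the polynomial $Q_a=4\sum_{j<d}(2z+1)^{2j}$ is positive and has the maximal degree $2d-2$. Both properties persist for nearby $a$ in the hyperplane $a(-1)=(-1)^da(0)$. Hence $\dim\Sigma_d=d+1$.
\end{proof}

\begin{example}\label{ex:cheb}
The Chebyshev polynomials give an explicit symmetry of order $2d$ for every $d\ge1$: take $a=T_d(2z+1)$, $b_1=2U_{d-1}(2z+1)$ and $b_2=0$. For $d=1$, we get
$$
\delta_2y_1=2\dot y_1+y_2+4\ddot y_2,\qquad\delta_2y_2=-y_1-2\dot y_2.
$$
The rotation $\delta_1y=Jy$ is integrable too. The matrix of $\delta_1+\delta_2$ has determinant $4(1+D^2)$, so this sum is not integrable. Thus system~\eqref{eq:ex} satisfies the hypothesis of th.~\ref{th:lower}, and by th.~\ref{th:pell} the linear rate in that theorem cannot be improved.
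\end{example}

\subsection{The pseudogroup of local automorphisms}

Let $\mathcal U=\{A\in\mathrm{GL}_2(\R[D])\mid A^*H_0A=H_0\}$. This group contains $\mathrm{SO}(2)$ and the involution
$$
\sigma=\begin{pmatrix}-1&-2D\\0&1\end{pmatrix},
$$
which changes the sign of $y_1+\dot y_2$ in the Lagrangian $(y_1+\dot y_2)^2+y_2^2-\dot y_2^2$. The proof below is a degree reduction of the kind used in Nagao's theorem~\cite{Nagao}. Equations close to~\eqref{eq:pell}, with a similar factorization, occur in quantum signal processing~\cite{GSLW}.

\begin{theorem}\label{th:group}
i) Every local automorphism of the diffiety of~\eqref{eq:ex} with a connected domain extends to a global one. The group of global automorphisms maps onto $\R_{>0}\times\mathcal U$, with a kernel of dimension $9$.

ii) The group $\mathcal U/\{\pm1\}$ is the free product of the circle $\mathrm{SO}(2)/\{\pm1\}$ and the group $\{1,\sigma\}$.
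\end{theorem}
\begin{proof}
i) We use th.~\ref{th:rigid} and the homomorphism $\phi\mapsto A$. Setting $D=0$ in $A^*H_0A=cH_0$ shows that $c>0$, so $A/\sqrt c\in\mathcal U$. The kernel is parametrized by $t_0$, $f$ and two additive constants.

ii) Let $A\in\mathcal U$ have degree $d$. Its determinant is $\epsilon=\pm1$. If $d=0$, then $A^TA=1$ and $A^TJA=J$, so $A\in\mathrm{SO}(2)$.

If $d\ge1$, the leading coefficient of $A$ has rank $1$. After multiplying on both sides by rotations, we have $A=\left(\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right)$ with $\deg q=d$ and the other entries of smaller degree. The identity $H_0A=(A^*)^{-1}H_0$ gives
$$
s-Dq=\epsilon(p^*-Dq^*),\qquad q+Ds=\epsilon(Ds^*-r^*),\qquad p+Dr=\epsilon(s^*+Dr^*).
$$
The coefficient of $D^{d+1}$ in the first equation shows that $\epsilon=(-1)^d$. The coefficients of $D^d$ in the other two then give $q_d+2s_{d-1}=0$ and $r_{d-1}=0$. This means that $\deg\sigma A<d$. By induction, $\mathrm{SO}(2)$ and $\sigma$ generate $\mathcal U$.

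Finally, consider a word $G_0\sigma G_1\cdots\sigma G_d$, with $G_i\in\mathrm{SO}(2)$ and $G_i\ne\pm1$ for $0<i<d$. Let $N=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The coefficient of $D^d$ in this word is $(-2)^dG_0NG_1\cdots NG_d$. It is nonzero, because $NG_iN$ is a nonzero multiple of $N$ for $0<i<d$. So no such word with $d\ge1$ equals $\pm1$.
\end{proof}

\begin{remark}
For any nonconstant $h\in\R[z]$, the matrix $h(D^2)H_0$ is admissible, and leads to the same matrices~\eqref{eq:B} and the same group $\mathcal U$. Taking determinants in th.~\ref{th:rigid}, two such diffieties are locally isomorphic iff the polynomials $h$ are proportional. So there are continuous families of pairwise nonisomorphic examples.
\end{remark}

\section*{Conclusion}

With two controls, the smallest number allowed by~\cite{KO}, integrable symmetries of unbounded order imply neither flatness nor the existence of a trivial factor. Their dimension can be finite in each order and grow linearly. This is the slowest rate possible when they do not form a Lie algebra.

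Th.~\ref{th:lower} says nothing about systems whose integrable symmetries do form a Lie algebra, and we do not claim that its constant is optimal. We have also not tried to minimize the number of states in~\eqref{eq:ex}. It would be interesting to know whether the dimension can be finite in each order and grow faster than linearly.

\end{document}
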